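# Dependence of the Values of Continuous Linear Programs on the Exponent of Integrability

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

A duality theorem for continuous linear programs was proved by W. F. Tyndall [14] for constant matrices and by N. Levinson [8] for continuous ones. A. Murakami and M. Yamasaki [10] extended it to bounded measurable data by passing through a generalized program in $L^2$. The values $N,N'$ of the original programs and $M,M'$ of the generalized ones satisfy

$$N'\le M'\le M\le N,$$

and they showed that all four agree under Levinson's conditions. Other sufficient conditions for duality are found in [5] and [15], and a duality gap in infinite linear programming already appears in [6].

The present paper asks what part the exponent 2 plays when Levinson's conditions are dropped. With $L^p$ in place of $L^2$ we obtain two functions $M_p$ and $M'_p$ of $p\in[1,\infty]$, and we determine all pairs of real-valued functions which arise in this way. The only restrictions are that $M'_p$ is non-increasing, $M_p$ is non-decreasing and $M'_1\le M_1$. Moreover, every such pair is obtained from **constant data, with one fixed pair of integer matrices**; only the two real vectors of the program vary. To our knowledge, the closest earlier result is that of M. Foss [3] on the Lavrentiev phenomenon [7]. A comparison is made at the end of § 5.

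We use the notation of [10]. Inequalities between vectors or matrices are understood entrywise, and $|x|=\sum_i|x_i|$. Let $B(t)$ and $K(t,s)$ be $n\times m$ matrices, $c(t)$ an $n$ vector and $a(t)$ an $m$ vector, all bounded and measurable for $t,s\in[0,T]$. The constraints of the *primal program* are

$$x(t)\ge0,\qquad x(t)B(t)\ge a(t)+\int_t^T x(s)K(s,t)\,ds, \tag{1}$$

and those of the *dual program* are

$$w(t)\ge0,\qquad B(t)w(t)\le c(t)+\int_0^tK(t,s)w(s)\,ds. \tag{2}$$

For $1\le p\le\infty$, let $S_p$ and $S'_p$ be the sets of vectors with components in $L^p[0,T]$ which satisfy (1) and (2) respectively almost everywhere. We put

$$M_p=\inf_{x\in S_p}\int_0^Tx(t)\cdot c(t)\,dt,\qquad M'_p=\sup_{w\in S'_p}\int_0^Tw(t)\cdot a(t)\,dt,$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Thus $M=M_2$ and $M'=M'_2$. The values $N$ and $N'$ are defined likewise, using bounded measurable vectors which satisfy the constraints at every $t$.

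Levinson's conditions, which we do **not** assume, are as follows.

(N. 1) *$c$ and $K$ are non-negative.*

(N. 2) *For some $\beta>0$ and all $t$, every non-zero entry of $B(t)$ is at least $\beta$, and no column of $B(t)$ vanishes.*

## § 2. Continuous linear programs in $L^p$

We begin with weak duality, allowing an error in the constraint. Let $e$ be the $n$ vector whose components are all 1.

**LEMMA 1.** *Let $x\in S_1$ and $\kappa\ge0$. If an integrable $w$ satisfies (2) a.e. with $c+\kappa e$ in place of $c$, then*

$$\int_0^Tw\cdot a\,dt\le\int_0^Tx\cdot c\,dt+\kappa\int_0^T|x|\,dt.$$

PROOF. For almost every $t$, the number $x(t)B(t)w(t)$ lies between the two sides of

$$\Big(a(t)+\int_t^Tx(s)K(s,t)\,ds\Big)\cdot w(t)\le x(t)\cdot\Big(c(t)+\kappa e+\int_0^tK(t,s)w(s)\,ds\Big).$$

The vectors in parentheses are bounded, so both sides are integrable. On integration the terms containing $K$ cancel by Fubini's theorem. ∎

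A program is called *constant* if $T=1$ and $B,K,a,c$ are constant. It is then denoted by $\Pi=(B,K,a,c)$.

**THEOREM 1.** *For $1\le p\le q\le\infty$ we have*

$$N'\le M'_q\le M'_p\le M'_1\le M_1\le M_p\le M_q\le N.$$

*For a constant program, $N'=M'_\infty$ and $N=M_\infty$.*

PROOF. The middle inequality is Lemma 1 with $\kappa=0$. The others follow from the inclusions between the feasible sets.

Let the program be constant, and let $w\in S'_\infty$ satisfy $|w|\le k$ a.e. Consider the set of those $y$ for which some $\omega\ge0$ satisfies $|\omega|\le k$ and $B\omega\le c+Ky$. This set is closed. It contains $\int_0^tw\,ds$ for almost all $t$, and hence by continuity for all $t$. We can therefore change $w$ on a null set so that it is bounded and satisfies (2) everywhere. Thus $N'=M'_\infty$. The same argument gives $N=M_\infty$. ∎

Under (N. 1) and (N. 2) this chain collapses, since $N=N'$ by [10], Theorem 5.

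**LEMMA 2.** *The following rules hold for constant programs.*

(i) *If $a$ is multiplied by $\Lambda>0$, so are $M_p$ and $M'_p$.*

(ii) *The program $\Pi^*=(-B^{\mathsf T},-K^{\mathsf T},-c,-a)$ has values $M'_p(\Pi^*)=-M_p(\Pi)$ and $M_p(\Pi^*)=-M'_p(\Pi)$.*

(iii) *The values of a direct sum of programs with finite values are the sums of their values.*

PROOF. For (i), replace $x$ by $\Lambda x$ in (1). For (ii), observe that $x(t)$ satisfies (1) for $\Pi$ exactly when $x(1-t)$ satisfies (2) for $\Pi^*$, and that $\Pi^{**}=\Pi$. In (iii) the matrices are block diagonal, so the variables separate. ∎

For constant programs, one sign condition removes the dependence on $p$ on one side.

**THEOREM 2.** *For a constant program, $M'_p$ is independent of $p$ if $c\ge0$, and $M_p$ is independent of $p$ if $a\le0$.*

PROOF. Let $c\ge0$ and $w\in S'_1$. Extend $w$ by zero to $t<0$, where (2) then also holds. Averaging (2) over $[t-h,t]$ shows that $h^{-1}\int_{t-h}^tw\,ds$ belongs to $S'_\infty$. This average tends to $w$ in $L^1$ as $h\to0$, so $M'_1\le M'_\infty$. The second assertion follows from Lemma 2 (ii). ∎

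## § 3. Auxiliary systems of linear inequalities

Our construction has three parts. The first divides $[0,1]$ into infinitely many intervals by means of constant constraints. The second reads a sequence of zeros and ones from one real parameter. The third uses this sequence to prescribe an infinite series of pulses.

Let $\sigma\in(0,1)$ be defined by $\sigma+\sigma^{-1}=1+\sqrt5$, so that $1/3<\sigma<1/2$. Put

$$\lambda=\sigma^4,\qquad t_i=1-\sigma^i,\qquad I_j^\nu=(t_{4j-4+\nu},\,t_{4j-3+\nu})\quad(j\ge1;\ \nu=0,1,2,3).$$

The interval $I_j^\nu$ has length $(1-\sigma)\sigma^\nu\lambda^{j-1}$. We call $\bigcup_jI_j^\nu$ *phase* $\nu$.

The first lemma concerns Fuller's problem ([4], [17]) with the absolute value as cost. Its chattering solution is classical, and we include the verification that we need.

**LEMMA 3.** *There are functions $X_1,X_2$ on $[0,1]$ with Lipschitz derivatives which have the following properties.*

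(i) *In phases $0,1,2,3$ the pair $(X_1'',X_2'')$ equals $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$ respectively.*

(ii) *Let $l=1$ or $2$. If $Y$ has an absolutely continuous derivative and*

$$Y(0)=X_l(0),\quad Y'(0)=X_l'(0),\quad |Y''|\le1\ \text{a.e.},\quad\int_0^1|Y|\,dt\le\int_0^1|X_l|\,dt,$$

*then $Y=X_l$.*

PROOF. On $[\sigma^2,1]$ define

$$F(s)=\frac{s^2}2-\frac{2\sigma^2}{1+\sigma^2}\,s+\frac{\sigma^4}{1+\sigma^4}.$$

Substitution gives $F(\sigma^2)=-\sigma^4F(1)$ and $F'(\sigma^2)=-\sigma^2F'(1)$. Hence the rule $F(\sigma^2s)=-\sigma^4F(s)$ extends $F$ to a $C^1$ function on $[0,\infty)$, with $F(0)=F'(0)=0$ and

$$F''=(-1)^j\quad\text{on }(\sigma^{2j+2},\sigma^{2j}).$$

With $q=1+\sqrt5$ we have

$$\frac{F(\sigma)}{\sigma^2}=\frac12-\frac2q+\frac1{q^2-2}=\frac{(q-2)(q^2-2q-4)}{2q(q^2-2)}=0.$$

The other root of the quadratic is $2\sigma^3/(1+\sigma^4)<\sigma^2$. Thus $F<0$ on $[\sigma^2,\sigma)$ and $F>0$ on $(\sigma,1]$, whence

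$$\operatorname{sgn}F=(-1)^j\quad\text{on }(\sigma^{2j+1},\sigma^{2j-1}).$$

For $G(s)=-\sigma^2F(s/\sigma)$ it follows that $G''=\operatorname{sgn}F$ and $F''=-\operatorname{sgn}G$ a.e. The functions $X_1(t)=F(1-t)$ and $X_2(t)=G(1-t)$ then satisfy (i).

To prove (ii), take $Q=X_2$ if $l=1$ and $Q=-X_1$ if $l=2$. In both cases

$$Q''=\operatorname{sgn}X_l,\qquad X_l''=-\operatorname{sgn}Q\quad\text{a.e.},\qquad Q(1)=Q'(1)=0.$$

Two integrations by parts give

$$0\ge\int_0^1(|Y|-|X_l|)\,dt\ge\int_0^1Q''(Y-X_l)\,dt=\int_0^1(QY''+|Q|)\,dt.$$

The last integrand is non-negative, and $Q\ne0$ a.e. Therefore $Y''=-\operatorname{sgn}Q=X_l''$ a.e., and $Y=X_l$. ∎

The next lemma combines three known devices: the storage of a sequence in a point of a Cantor set [13], the self-similarity of the parabola (cf. [16]), and McCormick's linear bounds for a product [9].

**LEMMA 4.** *Let $\bar b_1,\bar b_2,\dots$ be zeros and ones, and put $\theta=3\sum_{i\ge1}\bar b_i4^{-i}$. The system*

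$$4\theta_{i-1}=\theta_i+3b_i,\qquad16v_{i-1}=v_i+6\mu_i+9b_i,\qquad\mu_i\ge\theta_i+b_i-1\qquad(i\ge1) \tag{3}$$

*with $\theta_0=\theta$ and $v_0=\theta^2$ has a solution with all terms in $[0,1]$. Every such solution satisfies $b_i=\bar b_i$ for all $i$.*

PROOF. One solution is $b_i=\bar b_i$, $\theta_i=3\sum_{k\ge1}\bar b_{i+k}4^{-k}$, $v_i=\theta_i^2$, $\mu_i=b_i\theta_i$.

In any solution with terms in $[0,1]$, the number $b_i\theta_i-\mu_i$ is at most $b_i\theta_i$ and at most $(1-b_i)(1-\theta_i)$. Averaging these bounds with weights $1-b_i$ and $b_i$ gives

$$b_i\theta_i-\mu_i\le b_i(1-b_i).$$

Hence $\Delta_i=\theta_i^2-v_i$ satisfies

$$16\Delta_{i-1}=\Delta_i+6(b_i\theta_i-\mu_i)-9b_i(1-b_i)\le\Delta_i-3b_i(1-b_i).$$

Since $\Delta_0=0$ and $|\Delta_i|\le1$, iteration yields $\sum_{i\ge1}16^{-i}b_i(1-b_i)\le0$. Thus every $b_i$ is 0 or 1.

The first equation of (3) now gives $\theta=3\sum b_i4^{-i}$. This expansion is unique, because a change of the $i$-th digit contributes $3\cdot4^{-i}$ and all later digits together contribute at most $4^{-i}$. ∎

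We fix

$$\varepsilon=10^{-2},\qquad D=10^4,\qquad\Gamma_p=\varepsilon\lambda^{1/p-3}\quad(1\le p\le\infty).$$

From $1/81<\lambda<1/16$ we get $\varepsilon<\lambda$ and $1<\Gamma_p<D$. Also $\Gamma_p$ is strictly increasing in $p$.

Consider vectors $z_j\in[0,1]^{16}$, $j\ge0$, whose coordinates are $d_j,\rho_j,h_j,r_j$ and the twelve numbers $\theta_i,v_i,b_i,\mu_i$ with $i=3j-2,3j-1,3j$. We abbreviate

$$\alpha_j=b_{3j-2},\qquad\gamma_j=b_{3j-1},\qquad\delta_j=b_{3j}.$$

For $\theta\in[0,1]$, the sequence $\{z_j\}$ is called a *$\theta$-run* if the following conditions hold. In $z_0$ we have $d_0=1$, $\theta_0=\theta$, $v_0=\theta^2$, and all other coordinates are zero. The relations (3) hold, and for $j\ge1$,

$$d_j\le d_{j-1},\qquad2\rho_j=\rho_{j-1}+\gamma_j, \tag{4}$$

$$h_j\ge\rho_j-d_j-1+\alpha_j,\qquad h_j\ge D^{-1}h_{j-1}-\delta_{j-1},\qquad r_j\ge h_j-1+\delta_j. \tag{5}$$

Writing $\hat z_j=(1,z_j)$, we can express (3), (4), (5) and $z_j\in[0,1]^{16}$ in the form

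$$E\hat z_{j-1}+E'\hat z_j\le0\qquad(j\ge1), \tag{6}$$

where $E$ and $E'$ are rational matrices independent of $j$ and $\theta$.

One may regard $d_1$ as a payment. The digit $\alpha_j$ loads the excess of a level $\rho_j$ over the payment. This excess is divided by $D$ at each step until the digit $\delta_j$ releases it as a pulse $r_j$.

**LEMMA 5.** *Let $\varphi:[1,\infty]\to[0,1]$ be non-decreasing, and let $\Omega$ be a non-empty countable subset of $[1,\infty]$. There is $\theta\in[0,1]$ with the following properties.*

(i) *If $p\in\Omega$ and a $\theta$-run has $d_1<\varphi(p)$, then $\sup_jr_j\Gamma_p^{\,j}=\infty$.*

(ii) *For each $d\in[0,1]$ there is a $\theta$-run with $d_j=d$ for all $j\ge1$. It satisfies $\sum_jr_j\Gamma_p^{\,j}<\infty$ whenever $p\in\Omega$ and either $d>\varphi(p)$ or $d=1$.*

PROOF. Let $p_1,p_2,\dots$ be a sequence in $\Omega$ in which every element occurs infinitely often. Starting with $j_0=0$, we choose integers $s_k,j_k$ inductively so that

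$$j_{k-1}+k\le s_k\le j_k,\qquad k\le D^{s_k-j_k}\,\Gamma_{p_k}^{\,j_k}<Dk, \tag{7}$$

$$(\Gamma_{p_{k'}}/\Gamma_{p_k})^{j_k}\le2^{-k}\quad\text{whenever }k'\le k\text{ and }p_{k'}<p_k. \tag{8}$$

This is possible. For each value of $j_k$, the second condition in (7) determines an integer $s_k$. Since $1<\Gamma_{p_k}<D$, we have $s_k\le j_k$ for large $j_k$, and $s_k\to\infty$ as $j_k\to\infty$. Condition (8) also holds for large $j_k$.

Prescribe $\alpha_j=1$ exactly at the indices $s_k$, and $\delta_j=1$ exactly at the indices $j_k$, for $k\ge1$.

Next choose an integer $0\le n_k<2^k$ with $n_k2^{-k}\le\varphi(p_k)\le(n_k+1)2^{-k}$. Prescribe the digits $\gamma_j$ on the block $s_k-k<j\le s_k$ by

$$\sum_{i=1}^k\gamma_{s_k-i+1}2^{-i}=n_k2^{-k}.$$

These blocks are disjoint, and elsewhere we put $\gamma_j=0$. By (4), $\rho_{s_k}=n_k2^{-k}+2^{-k}\rho_{s_k-k}$, so that

$$|\rho_{s_k}-\varphi(p_k)|\le2^{-k}. \tag{9}$$

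Let $\theta$ correspond to the resulting sequence $\{b_i\}$ as in Lemma 4. Every $\theta$-run has exactly these digits.

To prove (i), apply the first inequality of (5) at $j=s_k$, the second for $s_k<j\le j_k$, and the third at $j=j_k$. Since $d_{s_k}\le d_1$, we obtain

$$r_{j_k}\ge D^{s_k-j_k}(\rho_{s_k}-d_1)^+.$$

For the infinitely many $k$ with $p_k=p$, (7) and (9) give

$$r_{j_k}\Gamma_p^{\,j_k}\ge k\,(\varphi(p)-d_1-2^{-k})^+,$$

and the right side tends to infinity.

To prove (ii), take the solution of (3) given by Lemma 4, put $d_j=d$ for $j\ge1$, and define $\rho_j$ by (4). Put

$$h_j=D^{s_k-j}(\rho_{s_k}-d)^+\quad\text{for }s_k\le j\le j_k,$$

put $h_j=0$ for all other $j$, and let $r_j=\delta_jh_j$. The first inequality of (5) holds at $j=s_k$, and its right side is non-positive elsewhere. The second is an equality for $s_k<j\le j_k$, and its right side is non-positive elsewhere. The third holds for both values of $\delta_j$. Thus we have a $\theta$-run.

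If $d=1$, all $r_j$ vanish. Suppose that $d>\varphi(p)$, where $p=p_{k'}$. Let $k\ge k'$ be so large that $2^{-k}<d-\varphi(p)$. If $r_{j_k}>0$, then $\rho_{s_k}>d$, so (9) gives $\varphi(p_k)>\varphi(p)$ and hence $p_k>p$. By (7) and (8),

$$r_{j_k}\Gamma_p^{\,j_k}\le D^{s_k-j_k}\Gamma_{p_k}^{\,j_k}(\Gamma_p/\Gamma_{p_k})^{j_k}\le Dk2^{-k}.$$

As $r_j=0$ for all other $j$, the series converges. ∎

## § 4. Construction of a constant program

We now carry out the $j$-th step of a run during the intervals $I_j^0,\dots,I_j^3$. Performing infinitely many discrete steps in finite time is a familiar idea for hybrid systems [2]. Here it has to be enforced by convex constraints alone.

We define a system $(\Sigma_\theta)$ of linear conditions, each required for almost all $t\in[0,1]$. Its unknowns are the scalar functions

$$u_l,\ V_l,\ W_l\ (l=1,2),\qquad\zeta,\ Z_1,\ Z_2,\qquad\pi,$$

and two 17 vectors $\dot\xi,\dot\eta$. We use the abbreviations

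$$Y_l=X_l(0)+\int_0^tV_l\,ds,\quad Z=\int_0^tZ_1\,ds,\quad\xi=\hat z_0+\int_0^t\dot\xi\,ds,\quad\eta=\hat z_0+\int_0^t\dot\eta\,ds.$$

The leading coordinates of $\xi$ and $\eta$ are denoted by $\xi_0$ and $\eta_0$. The coordinates of $\xi$ in the positions of $d_j$ and $r_j$ are denoted by $\xi_d$ and $\xi_r$.

The first conditions are

$$V_l=X_l'(0)+\int_0^tu_l\,ds,\quad|u_l|\le1,\quad|Y_l|\le W_l,\quad\int_0^tW_l\,ds\le\int_0^1|X_l|\,ds, \tag{10}$$

$$Z_2=\int_0^t\zeta\,ds,\qquad Z_1=\int_0^tZ_2\,ds,\qquad\pi\ge0. \tag{11}$$

By Lemma 3, (10) forces $u_l=X_l''$ a.e. It is satisfied by $u_l=X_l''$, $V_l=X_l'$, $W_l=|X_l|$. Consequently, among the expressions

$$\chi_0=2-u_1-u_2,\quad\chi_1=2-u_1+u_2,\quad\chi_2=2+u_1+u_2,\quad\chi_3=2+u_1-u_2,$$

the expression $\chi_\nu$ vanishes in phase $\nu$ and is at least 2 in the other phases.

For an expression $H$, the words "$H\le0$ in phase $\nu$" will stand for the linear inequality $H\le L\chi_\nu$ on $[0,1]$, where $L$ is fixed below. An equation is treated as two inequalities. With this convention, the remaining conditions are

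$$\dot\xi=0\ \text{ in phases }1,2,3;\qquad\dot\eta=0\ \text{ in phases }0,1,3; \tag{12}$$

$$\xi_0=\varepsilon\eta_0,\quad E\eta+\varepsilon^{-1}E'\xi\le0,\quad\xi_d\le\varepsilon\int_0^t\pi\,ds,\quad\xi_r\le Z\quad\text{in phase }1; \tag{13}$$

$$\eta=\xi,\quad Z=0\quad\text{in phase }3. \tag{14}$$

Let $L$ be a positive integer which bounds $|H|$ for every $H$ occurring in (12)–(14), whenever the coordinates of $\xi,\eta,Z,\int_0^t\pi\,ds$ lie in $[0,1]$ and those of $\dot\xi,\dot\eta$ lie in $[-18,18]$. It does not depend on $\theta$. For functions which satisfy (10) and these bounds, $H\le L\chi_\nu$ holds automatically outside phase $\nu$.

**LEMMA 6.** *Let $\theta\in[0,1]$ and $1\le p\le\infty$.*

(i) *Every solution of $(\Sigma_\theta)$ in $L^p$ gives a $\theta$-run with*

$$d_1\le\int_0^1\pi\,dt,\qquad\sup_jr_j\Gamma_p^{\,j}<\infty.$$

(ii) *Let a $\theta$-run satisfy $d_j=d$ for $j\ge1$. If $\sum_jr_j\Gamma_p^{\,j}<\infty$, then $(\Sigma_\theta)$ has a solution in $L^p$ with $\int_0^1\pi\,dt=d$.*

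(iii) *Let a $\theta$-run satisfy $d_j=d$ for $j\ge1$, and let $J\ge1$. There are bounded functions with $\int_0^1\pi\,dt=d$ which satisfy $(\Sigma_\theta)$, except that the inequality $\xi_r-Z\le L\chi_1$ may be violated by at most $\varepsilon^J$.*

PROOF. (i) The functions $\xi$ and $\eta$ are absolutely continuous. By (12), $\xi$ has a constant value $\xi^{(j)}$ on $I_j^1\cup I_j^2\cup I_j^3$. By (12) and (14), $\eta=\xi^{(j-1)}$ on $I_j^1$, where $\xi^{(0)}=\hat z_0$.

The first two conditions of (13) now show that $\xi^{(j)}=\varepsilon^j(1,z_j)$, where $\{z_j\}$ satisfies (6) and is therefore a $\theta$-run. The third condition, on $I_1^1$, gives $d_1\le\int_0^1\pi\,dt$.

By (11), $Z$ is of class $C^2$, its second derivative is absolutely continuous, and $Z'''=\zeta$ a.e. Write $I_j^2=(t',t'')$. From (13) we have $Z(t')\ge\varepsilon^jr_j$, and from (14) we have $Z(t'')=Z'(t'')=Z''(t'')=0$. Taylor's formula and Hölder's inequality give

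$$\varepsilon^jr_j\le(t''-t')^2\int_{t'}^{t''}|\zeta|\,dt\le\lambda^{(j-1)(3-1/p)}\|\zeta\|_p.$$

Hence $r_j\Gamma_p^{\,j}\le\lambda^{-3}\|\zeta\|_p$ for every $j\ge1$.

(ii) Take the solution of (10) indicated above. Let $\xi$ move linearly from $\varepsilon^{j-1}\hat z_{j-1}$ to $\varepsilon^j\hat z_j$ on $I_j^0$, and let $\eta$ make the same move on $I_j^2$. Keep them constant at all other times.

Their coordinates lie in $[0,1]$. In each move a coordinate changes by at most $\varepsilon^{j-1}\le\lambda^{j-1}$, on an interval of length at least $\lambda^{j-1}/18$. The derivatives are therefore bounded by 18. Put $\pi=d/t_1$ on $I_1^0$ and $\pi=0$ elsewhere.

Choose a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,t_3)$, equal to 1 on $[t_1,t_2]$. For $t<1$ put

$$Z(t)=\sum_{j\ge1}\varepsilon^jr_j\,\psi\Big(\frac{t-t_{4j-4}}{\lambda^{j-1}}\Big). \tag{15}$$

Since $t_{4j-4+\nu}=t_{4j-4}+\lambda^{j-1}t_\nu$, the terms have disjoint supports. Moreover $0\le Z\le1$, $Z=\varepsilon^jr_j$ on $I_j^1$, and $Z=0$ on $I_j^3$. The third derivative of the $j$-th term has $L^p$ norm

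$$\varepsilon^jr_j\lambda^{(j-1)(1/p-3)}\|\psi'''\|_p\le r_j\Gamma_p^{\,j}\|\psi'''\|_p.$$

Thus $\zeta=Z'''$ belongs to $L^p$, and $Z_1=Z'$ and $Z_2=Z''$ are bounded and satisfy (11).

Conditions (12)–(14) hold in the indicated phases by construction and by (6). In particular, on $I_j^1$ we have $\xi_d=\varepsilon^jd\le\varepsilon\int_0^t\pi\,ds$. In the other phases they hold by the choice of $L$.

(iii) Use the same functions, but retain only the first $J$ terms of (15). All unknowns are then bounded. The only condition that can fail is $\xi_r\le Z$ on $I_j^1$ for $j>J$, and there $\xi_r-Z=\varepsilon^jr_j\le\varepsilon^J$. ∎

**THEOREM 3.** *There are integer matrices $B,K$, an integer vector $a\le0$ and real vectors $c_0,c_1,c_2$ with the following property. For every non-decreasing $\varphi:[1,\infty]\to[0,1]$ there is $\theta\in[0,1]$ such that the constant program $(B,K,a,c_0+\theta c_1+\theta^2c_2)$ has the values*

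$$M'_p=-\varphi(p),\qquad M_p=0\qquad(1\le p\le\infty).$$

PROOF. Write each scalar unknown of $(\Sigma_\theta)$ other than $\pi$ as a difference of two non-negative functions. Collect these functions and $\pi$ into a vector $w$.

The conditions of $(\Sigma_\theta)$ amount to finitely many affine inequalities in $w(t)$ and $\int_0^tw\,ds$, with rational coefficients independent of $\theta$. The parameter enters only the constant terms, through the coordinates $\theta$ and $\theta^2$ of $\hat z_0$. After clearing denominators, the system takes the form (2) with integer matrices $B,K$ and $c=c_0+\theta c_1+\theta^2c_2$. Define $a$ by $w\cdot a=-\pi$. Then $-M'_p$ is the infimum of $\int_0^1\pi\,dt$ over the solutions of $(\Sigma_\theta)$ in $L^p$.

Given $\varphi$, let $\Omega$ consist of $\infty$, the rational numbers in $[1,\infty)$, and the points of discontinuity of $\varphi$. This set is countable. Choose $\theta$ by Lemma 5.

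Let $p\in\Omega$. Lemmas 5 (i) and 6 (i) show that every solution in $L^p$ has $\int_0^1\pi\,dt\ge\varphi(p)$. Lemmas 5 (ii) and 6 (ii) provide a solution in $L^p$ with $\int_0^1\pi\,dt=d$ for every $d\in(\varphi(p),1]$, and also for $d=1$. Hence $M'_p=-\varphi(p)$.

If $p\notin\Omega$, take $p',p''\in\Omega$ with $p'<p<p''$. Theorem 1 gives

$$-\varphi(p'')\le M'_p\le-\varphi(p').$$

Since $\varphi$ is continuous at $p$, we again obtain $M'_p=-\varphi(p)$.

It remains to find $M_p$. As $a\le0$, the vector $x=0$ satisfies (1), so $M_p\le0$. Apply Lemma 6 (iii) to the run with $d=0$ given by Lemma 5 (ii). For every $\kappa>0$ we obtain a bounded $w$ with $\int_0^1w\cdot a\,dt=0$ which satisfies (2) a.e. with $c+\kappa e$ in place of $c$. Letting $\kappa\to0$ in Lemma 1, we find $\int_0^1x\cdot c\,dt\ge0$ for every $x\in S_1$. Therefore $0\le M_1\le M_p\le0$. ∎

## § 5. Characterization of the values

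Combining Theorem 3 with the operations of Lemma 2, we arrive at the main result.

**THEOREM 4.** *There are constant integer matrices $B_0,K_0$ such that, for real-valued functions $f$ and $g$ on $[1,\infty]$, the following statements are equivalent.*

(a) *Some program with bounded measurable data has $M'_p=f(p)$ and $M_p=g(p)$ for all $p$.*

(b) *$f$ is non-increasing, $g$ is non-decreasing, and $f(1)\le g(1)$.*

(c) *There are real vectors $a$ and $c$ such that the constant program $(B_0,K_0,a,c)$ has $M'_p=f(p)$ and $M_p=g(p)$ for all $p$.*

PROOF. Clearly (c) implies (a), and (a) implies (b) by Theorem 1.

Assume (b), and take $\Lambda>g(\infty)-f(\infty)$. The functions

$$\varphi_1=\frac{f(1)-f}{\Lambda},\qquad\varphi_2=\frac{g-f(1)}{\Lambda}$$

are non-decreasing and take values in $[0,1]$. Let $\Pi_1$ and $\Pi_2$ be the corresponding programs of Theorem 3, with $a$ multiplied by $\Lambda$.

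Let $\Pi_3$ be the program with $m=1$, $n=2$ and

$$B=\begin{pmatrix}1\\-1\end{pmatrix},\qquad K=0,\qquad a=f(1),\qquad c=(1,-1).$$

In $\Pi_3$, condition (2) says that $w=1$. Condition (1) says that $x\ge0$ and $x\cdot c\ge f(1)$. Both of its values therefore equal $f(1)$ for all $p$.

By Lemma 2, the pairs $(M'_p,M_p)$ for $\Pi_1$, $\Pi_2^*$ and $\Pi_3$ are

$$(f(p)-f(1),\,0),\qquad(0,\,g(p)-f(1)),\qquad(f(1),\,f(1)).$$

Their direct sum has the values $(f(p),g(p))$, and its matrices do not depend on $f$ or $g$. ∎

In particular, the inequalities of [10] are the only relations among the four values considered there, when these are finite.

**COROLLARY 1.** *Any four real numbers $N'\le M'\le M\le N$ are the corresponding values of a constant program with the matrices $B_0,K_0$.*

PROOF. Take $(f,g)=(M',M)$ on $[1,2]$ and $(f,g)=(N',N)$ on $(2,\infty]$. Then apply Theorem 4 and the last assertion of Theorem 1. ∎

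Theorem 3 can also be stated in terms of the calculus of variations.

**COROLLARY 2.** *There are an integer $k$, a polyhedral convex cone $C\subset\mathbb R^k\times\mathbb R^k$ and a linear form $\ell$ on $\mathbb R^k$ with the following property. For every non-decreasing $\varphi:[1,\infty]\to[0,1]$ there is $y_0\in\mathbb R^k$ such that, for all $p\in[1,\infty]$,*

$$\inf\Big\{\int_0^1\ell(\dot y)\,dt\ ;\ y\in W^{1,p}([0,1];\mathbb R^k),\ y(0)=y_0,\ (y,\dot y)\in C\ \text{a.e.}\Big\}=\varphi(p).$$

PROOF. With the data of Theorem 3, write $y=(y^1,y^2)\in\mathbb R^m\times\mathbb R^n$. Define $C$ by

$$\dot y^1\ge0,\qquad\dot y^2=0,\qquad B\dot y^1\le y^2+Ky^1.$$

Put $\ell(\dot y)=-a\cdot\dot y^1$ and $y_0=(0,c)$. The infimum is then $-M'_p$. ∎

Foss [3] constructed nonlinear variational problems whose infima over $W^{1,p}$ realize a class of continuous monotone functions of $p$. Corollary 2 needs no continuity assumption, and the value at each jump can be prescribed. It also uses a single autonomous, jointly convex, polyhedral problem in which only the initial point changes. Theorem 4 prescribes the primal and dual values at the same time.

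An autonomous problem of second order with a Lavrentiev gap was given by A. V. Sarychev [11]. For autonomous problems of first order, G. Alberti and F. Serra Cassano [1] excluded the gap under a local boundedness assumption on the integrand. This assumption fails in Corollary 2, where the integrand is infinite outside $C$.

E. Shindin and G. Weiss [12] studied constant-coefficient programs whose constraints involve only the integrals of the unknowns. They proved that, in the space of measures, feasibility of both programs implies that there is no duality gap. Theorem 4 shows how differently the general form (1), (2) behaves in the spaces $L^p$.

Our results concern finite values, and we make no assertion about their attainment. We have not tried to minimize the size of $B_0$ and $K_0$.
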